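# The exact minimax regret of decision-based model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several models are fitted to one data set, and each recommends a decision. The decision maker wants the recommendation with the highest true reward and has no other data to judge by. We determine how well this can be done when the data are Gaussian, the reward is linear in $d$ unknown parameters, and the $K$ models are arbitrary. The minimax regret, divided by $\sqrt d$, converges to a function of $\log K/\sqrt d$ given by a one-dimensional variational problem. Near zero this function behaves like a fourth root, with a constant that we compute. For two models, the minimax probability of losing more than $\varepsilon\sqrt d$ is of order $\varepsilon^{-4}\log d/\sqrt d$ as $d\to\infty$. The lower bounds rest on a new construction of priors under which the realized estimation error follows any prescribed monotone function of the noise energy.

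*Keywords:* Model selection; Data-driven optimization; Minimax regret; Optimizer's curse

## 1. Introduction

### 1.1. Motivation

A model used in an optimization problem is valuable to the extent that its decision earns a high reward. Den Boer and Sierag (2021) turn this principle into a selection problem. A decision maker has a correctly specified model and several simplifications, each with its own estimator and optimization algorithm. All are applied to the same data, and she must estimate which of the resulting decisions is best.

Two features make this difficult. The decisions depend on the data that must be used to evaluate them. Moreover, the benchmark is the best decision *for the data set at hand*, which is more demanding than the model that is best on average.

Den Boer and Sierag propose a resampling method, DBMS, and prove that it is consistent when the true parameter can be estimated consistently. They ask for worst-case performance bounds, together with lower bounds that apply to every selection method. The question matters most when the true model has too many parameters to be estimated accurately, because that is when simple models are needed. This paper gives matching bounds in that regime, for Gaussian data.

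### 1.2. Literature

*Evaluating data-driven decisions.* The in-sample reward of an optimized decision is biased upward (Smith & Winkler, 2006), and the bias can persist even when the fitted model is accurate and stable (Bastani, Bastani, & McLaughlin, 2026). Ito, Yabe, and Fujimaki (2018), Gupta and Rusmevichientong (2021), and Gupta, Huang, and Rusmevichientong (2024) develop corrections for linear objectives. Their accuracy guarantees use the structure of the policy or of the feasible region. We assume nothing about either.

*Selecting among estimators.* For quadratic loss, oracle inequalities without sample splitting are known for affine estimators (Bellec, 2018) and Lipschitz estimators (Bellec & Zhang, 2021). Baraud, Giraud, and Huet (2014) allow arbitrary estimators, with a remainder that depends on their approximation by linear spaces.

*Inference after selection.* Simultaneous intervals protect against arbitrary selection at a price that can be of order $\sqrt d$ (Berk, Brown, Buja, Zhang, & Zhao, 2013). Sharper methods exist for specific rules, such as picking the largest observation (Andrews, Kitagawa, & McCloskey, 2024; Shi & Barber, 2026). Closest to our lower bounds is Elder (2016), who uses error-correcting codes to create posteriors that are very uncertain in one data-dependent direction.

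*Information and estimation.* Our upper bounds use the relation between entropy and mean squared error of Guo, Shamai, and Verdú (2005). Barbier (2021) and El Alaoui and Montanari (2022) use related arguments to control posterior fluctuations after a random perturbation of the data.

Our lower bounds combine concatenated codes (Forney, 1966), random constellations near capacity (Ingber, Zamir, & Feder, 2013), the information-spectrum converse (Verdú & Han, 1994), and the representation of closure problems by cuts (Picard, 1976). The tree recursion in Section 3.3.1 has the form studied by Derrida and Retaux (2014). The effect that we extract from it is an instance of superconcentration (Chatterjee, 2014).

### 1.3. Contributions

Theorem 1 gives the exact limit of the normalized minimax regret, uniformly in the number of models. The regret is $o(\sqrt d)$ if and only if $\log K=o(\sqrt d)$. If $d\to\infty$ and then $\log K/\sqrt d\to0$, it is asymptotic to

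$$\Big(\frac{27}{16\pi}\Big)^{1/8}d^{3/8}(\log K)^{1/4}.$$

For comparison, decisions that do not depend on the data can be selected with regret $O(\sqrt{\log K})$.

Theorem 2 treats a fixed number of models. It gives the minimax probability of a materially wrong choice, with the sharp dependence on both the dimension and the tolerance.

The main new ingredient is the lower-bound construction in Section 3.3. The results concern what is statistically possible, and we do not provide an efficient optimal method. Section 3.4 states what remains open.

### 1.4. Organization of the paper

Section 2 contains the framework and the main results. Section 3 explains the intuition and proves the upper and lower bounds. Section 4 concludes. The appendix computes the regret of DBMS in an example.

## 2. Minimax regret of decision-based model selection

### 2.1. Mathematical framework of decision-making

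The decision maker observes $Y=\theta+Z$, where $\theta\in\mathbb R^d$ is unknown, $Z\sim N(0,I_d)$, and $d\ge2$. A decision $x$ in a measurable space $\mathcal X$ has expected reward

$$r(x,\theta)=\langle\theta,g(x)\rangle-c(x).$$

The functions $g$ and $c$ are known and measurable, $c$ is bounded, and $\|g(x)\|\le1$ in Euclidean norm. Any known nonsingular covariance reduces to this case by a change of variables. The unit of reward is then the largest standard error of the estimated reward of a fixed decision.

This covers linear and combinatorial programs with uncertain objective coefficients. Up to scaling and a term that does not depend on $x$, it also covers the reward $-\|x-\theta\|^2$ on a bounded set. If $x\in[0,1]^d$ selects among $d$ items and $g(x)=x/\sqrt d$, then $r/\sqrt d$ is the reward per item.

A *model*, together with its estimator and optimization algorithm, is a measurable map $x^{(k)}:\mathbb R^d\to\mathcal X$, for $k=1,\dots,K$. A *selection method* is a possibly randomized function $\hat k$ of $Y$. It may depend on the decision problem and on the models. Its regret is

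$$\Delta=\max_k r(x^{(k)}(Y),\theta)-r(x^{(\hat k)}(Y),\theta).$$

The benchmark is the target in Eq. (2) of den Boer and Sierag (2021). Define

$$R(d,K)=\sup\inf_{\hat k}\sup_\theta\mathbb E_\theta[\Delta],\qquad 
A(d,K,\varepsilon)=\sup\inf_{\hat k}\sup_\theta\mathbb P_\theta(\Delta>\varepsilon\sqrt d),$$

where the outer suprema range over all decision problems and all collections of $K$ models. Both quantities are nondecreasing in $K$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Logarithms are natural.

### 2.2. Main results

A *profile* is a nondecreasing function $\ell:\mathbb R\to[0,1]$. For $\gamma\geq0$, let

$$\Lambda_{\ell,\gamma}(z)=\max\Big\{\lambda\in[0,\ell(z)]:\int_0^\infty\big(\ell(z-\tau)-\ell(z)+\lambda\big)_+\,d\tau\le\gamma\Big\},\tag{1}$$

and

$$\rho(\gamma)=\sup_\ell\int\sqrt{\Lambda_{\ell,\gamma}(z)}\,\varphi(z)\,dz.$$

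**Theorem 1.** *As $d\to\infty$,*

$$\sup_{K\ge2}\left|\frac{R(d,K)}{\sqrt d}-\rho\Big(\sqrt{2/d}\,\log K\Big)\right|\to0.$$

The limit has the following properties.

**Proposition 1.** *The function $\rho$ is continuous and nondecreasing, and*

$$2\Phi(\gamma/2)-1\le\rho(\gamma)\le\min\{1,c_*\gamma^{1/4}\},\qquad c_*=\Big(\frac{27}{32\pi}\Big)^{1/8}.$$

*In addition, $\rho(\gamma)/\gamma^{1/4}\to c_*$ as $\gamma\downarrow0$.*

**Proof.** The integral in (1) is nondecreasing and convex in $\lambda$, and vanishes at zero. Hence

$$\Lambda_{\ell,\gamma}\le\Lambda_{\ell,s\gamma}\le s\Lambda_{\ell,\gamma}\qquad(s\ge1).\tag{2}$$

This gives monotonicity, and continuity on $(0,\infty)$. The profile $\mathbf 1\{z\ge-\gamma/2\}$ has $\Lambda_{\ell,\gamma}=1$ on $[-\gamma/2,\gamma/2]$, which gives the lower bound.

For the upper bound, fix a profile and write $\Lambda=\Lambda_{\ell,\gamma}$. For $p\in[0,1]$, let $E_p=\{z:\ell(z)-\Lambda(z)\le p<\ell(z)\}$. Every $z\in E_p$ satisfies $\int_{-\infty}^z(\ell(y)-p)_+dy\le\gamma$. It follows that $\int_{E_p}(\ell(y)-p)\,dy\le\gamma$. Integrating over $p$ yields $\int\Lambda^2\le2\gamma$. By Hölder's inequality,

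$$\int\sqrt\Lambda\,\varphi\le(2\gamma)^{1/4}\Big(\int\varphi^{4/3}\Big)^{3/4}=c_*\gamma^{1/4}.$$

This also gives continuity at zero.

Finally, let $\ell$ be the distribution function with density proportional to $\varphi^{4/3}$. As $\lambda\downarrow0$, the integral in (1) is asymptotic to $\lambda^2/(2\ell'(z))$. Thus $\Lambda_{\ell,\gamma}(z)\sim\sqrt{2\gamma\ell'(z)}$, and Fatou's lemma gives $\liminf\rho(\gamma)/\gamma^{1/4}\ge c_*$. □

Our second result applies already to the choice between two models.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every $K\ge2$ and $0<\varepsilon\le1/15$,*

$$\frac{c_0}{\varepsilon^4}\le\liminf_{d\to\infty}\frac{\sqrt d}{\log d}A(d,K,\varepsilon)\le\limsup_{d\to\infty}\frac{\sqrt d}{\log d}A(d,K,\varepsilon)\le\frac{200}{\varepsilon^4}.$$

## 3. Discussion and analysis

### 3.1. Intuition behind the limit

Put a prior on $\theta$. The name of the best model is then a hint of at most $\log K$ nats. The minimax regret turns out to be the largest expected distance by which such a hint can move the posterior mean.

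The standardized noise energy $z=(\|Z\|^2-d)/\sqrt{2d}$ is approximately standard normal. Let $\ell(z)$ be the estimation error per coordinate at noise energy $z$. A little extra data has the same effect as lowering $z$, and information equals the area under an error curve. The integral in (1) is therefore the least information needed to reduce the error by $\lambda$. This suggests the upper bound.

To attain it, many parts of $\theta$ must become recoverable one after another as the *total* noise energy decreases. Fixed blocks of coordinates do not behave in this way, because each block responds mainly to its own noise. We instead let the noise determine the parts. The construction makes the noise in each part almost exactly its proportional share of the total.

### 3.2. Upper bounds

#### 3.2.1. Reduction to a hint

From now on $\theta$ is random, finitely valued, and independent of $Z$. Write $\hat\theta=\mathbb E[\theta\mid Y]$ and $\hat\theta_H=\mathbb E[\theta\mid Y,H]$.

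**Proposition 2.** *$R(d,K)=\sup\mathbb E\|\hat\theta_H-\hat\theta\|$, where the supremum is over all finitely supported priors and all random variables $H$ with at most $K$ values.*

**Proof.** Fix the problem and the models. Randomized methods form a convex, weak\* compact subset of $L^\infty(\mathbb R^d)^K$. The Bayes regret is affine and continuous in the method, and affine in the prior. By the minimax theorem (Fan, 1953), the minimax regret is the supremum of the optimal Bayes regrets over finitely supported priors. The same holds for the loss $\mathbf 1\{\Delta>\varepsilon\sqrt d\}$.

Given a prior, let $\hat k$ maximize $r(x^{(k)}(Y),\hat\theta)$, and let $H$ be the best model. With $g_k=g(x^{(k)}(Y))$,

$$\Delta\le\langle\theta-\hat\theta,g_H-g_{\hat k}\rangle.\tag{3}$$

The term involving $g_{\hat k}$ has mean zero. The other has mean at most $\mathbb E\|\hat\theta_H-\hat\theta\|$.

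Conversely, fix a prior and $H$. Let model $k$ recommend a decision with reward $\langle\theta-\hat\theta,g_k\rangle$, where $g_k$ is a unit vector along $\mathbb E[\theta\mid Y,H=k]-\hat\theta$. Every method has Bayes reward zero, whereas model $H$ has mean reward $\mathbb E\|\hat\theta_H-\hat\theta\|$. □

We call $U$ *side information* if $(\theta,U)$ is independent of $Z$ and $\theta$ is finitely valued given $U$. Conditioning on $U$ only changes the prior. Proposition 2 and Proposition 3(b) below therefore remain valid when $Y$ is replaced by $(Y,U)$.

#### 3.2.2. Finite-sample inequalities

Let $B_t=t\theta+W_t$, where $W$ is an independent standard Brownian motion in $\mathbb R^d$. Guo et al. (2005) show that every finitely valued $\theta$ satisfies

$$\int_0^\infty\mathbb E\|\theta-\mathbb E[\theta\mid B_t]\|^2dt=2\operatorname{Ent}(\theta),\tag{4}$$

where $\operatorname{Ent}$ is Shannon entropy. For any random variable $H$, put

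$$e(t)=\mathbb E\|\theta-\mathbb E[\theta\mid Y,B_t]\|^2,\qquad\lambda=\mathbb E\|\hat\theta_H-\hat\theta\|^2.$$

Let $h$ be the mutual information between $\theta$ and $H$ given $Y$.

**Proposition 3.** *(a) For any joint law of $(\theta,Y,H)$ with $\theta$ finitely valued, $\lambda\le e(0)$ and*

$$\int_0^\infty(e(t)-e(0)+\lambda)_+dt\le2h.$$

*(b) In the Gaussian model, $\lambda\le5d^{3/4}\sqrt h$.*

**Proof.** (a) Let $e_H(t)$ be the error when $H$ is also observed. Then $e_H(t)\le e(t)$ and $0\le e_H(t)\le e_H(0)=e(0)-\lambda$. Applying (4) conditionally gives $\int(e-e_H)=2h$.

(b) Define

$$Y_t=\frac{Y+B_t}{1+t},\qquad Z_t=Y_t-\theta,\qquad D_t=Y-Y_t.$$

Then $\theta$, $Z_t$, and $D_t$ are independent. The last two are centered Gaussian vectors with coordinate variances $1/(1+t)$ and $t/(1+t)$.

Let $f(Y_t)=\mathbb E[\theta\mid Y_t]$, which has error $e(t)$. Since $\theta-f(Y_t)=\mathbb E[Z_t\mid Y_t]-Z_t$,

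$$\mathbb E\|\theta-f(Y_t)\|^4\le16d(d+2)\le32d^2.$$

For $t\le d^{-1/2}$, the $\chi^2$-divergence of the law of $Z$ from that of $Z_t$ is $(1-t^2)^{-d/2}-1\le dt^2$. Using the estimator $f(Y)$ and the Cauchy–Schwarz inequality gives

$$e(0)-e(t)\le4\sqrt2\,d^{3/2}t.$$

Part (a) now yields $\lambda T\le2h+2\sqrt2\,d^{3/2}T^2$ for $0<T\le d^{-1/2}$. If $0<h\le\sqrt d$, take $T=\sqrt h\,d^{-3/4}$. If $h=0$, let $T\downarrow0$. If $h>\sqrt d$, use $\lambda\le e(0)\le d$. □

Propositions 2 and 3 imply

$$R(d,K)\le\min\{\sqrt d,\ \sqrt5\,d^{3/8}(\log K)^{1/4}\}.\tag{5}$$

If $u$ is a unit vector depending on $Y$ and on independent randomness, then taking $H$ to be the sign of $\langle\theta-\hat\theta,u\rangle$ gives

$$\mathbb E|\langle\theta-\hat\theta,u\rangle|\le\sqrt5\,d^{3/8}.\tag{6}$$

**Proof of the upper bound in Theorem 2.** Fix a prior, use the method in (3), and let $\alpha=\mathbb P(\Delta>\varepsilon\sqrt d)$. Let $H$ be the best model on this event and zero otherwise. By (3), $\|\hat\theta_H-\hat\theta\|\ge\varepsilon\sqrt d/2$ when $H\ne0$. Thus

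$$\lambda\ge\alpha\varepsilon^2d/4,\qquad h\le\operatorname{Ent}(H)\le\alpha\log(eK/\alpha).$$

Proposition 3(b) gives $\alpha\le400\varepsilon^{-4}d^{-1/2}\log(eK/\alpha)$. Treating $\alpha<d^{-1/2}$ separately and applying the minimax theorem, we obtain

$$A(d,K,\varepsilon)\le400\,\varepsilon^{-4}d^{-1/2}\log(eK\sqrt d).\qquad\square$$

#### 3.2.3. The limiting upper bound

**Proposition 4.** *If $\gamma_d=\sqrt{2/d}\log K_d\to\gamma\in(0,\infty)$, then $\limsup R(d,K_d)/\sqrt d\le\rho(\gamma)$.*

**Proof.** Choose priors and hints that attain the limit superior along a subsequence, in the sense of Proposition 2.

*Step 1: revealing the noise energy.* Put $\zeta(z)=(\|z\|^2-d)/\sqrt{2d}$. Fix $\eta>0$ and let

$$J=\frac{\zeta(Z)+\eta G}{1+\eta^2},$$

where $G$ is an independent standard normal variable. Since $\zeta(Z)$ has variance one, the mutual information between $(\theta,Y)$ and $J$ is at most $\frac12\log(1+\eta^{-2})$. Jensen's inequality and Proposition 3(b) give

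$$\mathbb E\|\hat\theta_H-\hat\theta\|\le\mathbb E\|\hat\theta_{H,J}-\hat\theta_J\|+\mathbb E\|\hat\theta_J-\hat\theta\|\le\sqrt d\,\mathbb E\sqrt{\lambda_d(J)}+o(\sqrt d),\tag{7}$$

where $\lambda_d(y)=\mathbb E[\|\hat\theta_{H,J}-\hat\theta_J\|^2\mid J=y]/d$.

Let $e_d(y,\tau)$ be the value of $e(t)/d$ at $t=\tau\sqrt{2/d}$, computed under the conditional law given $J=y$. By Proposition 3(a), $\lambda_d(y)\le e_d(y,0)$ and

$$\int_0^\infty\big(e_d(y,\tau)-e_d(y,0)+\lambda_d(y)\big)_+d\tau\le\gamma_d.\tag{8}$$

*Step 2: extra data lowers the noise energy.* We claim that, for fixed $y$ and $\tau\ge0$,

$$e_d(y,\tau)-e_d(y-\tau,0)\to0.\tag{9}$$

Conditioning on $J=y$ reweights the law of $(\theta,Z_t,D_t)$ by the density

$$\omega_1\propto\exp\Big(-\frac{(\zeta(Z)-(1+\eta^2)y)^2}{2\eta^2}\Big).$$

Let $\omega_2$ be the density obtained by replacing $\zeta(Z)$ with $\zeta(Z_t)+\tau$. We have

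$$\zeta(Z)-\zeta(Z_t)=\frac{2\langle Z_t,D_t\rangle+\|D_t\|^2}{\sqrt{2d}}=\tau+o_P(1).$$

Both normalizing constants therefore have the same positive limit. Consequently the two densities are uniformly bounded, and $\mathbb E(\omega_1-\omega_2)^2\to0$.

Estimating $\theta$ from $(Y_t,D_t)$ is equivalent to estimating $Z_t$. Under either density, projecting an estimate of $Z_t$ on the ball of radius $2\sqrt d$ increases its mean squared error by at most $o(d)$. A projected estimate has loss at most $(\|Z_t\|+2\sqrt d)^2$. By the Cauchy–Schwarz inequality, the optimal errors under the two densities differ by $o(d)$.

Under $\omega_2$, the variables $\theta$, $Z_t$, and $D_t$ remain independent. The density of $Z_t$ relative to $N(0,I_d)$ is proportional to

$$\exp\Big(-\tau\zeta-\frac{(\zeta+\tau-(1+\eta^2)y)^2}{2\eta^2}\Big)\ \propto\ \exp\Big(-\frac{(\zeta-(1+\eta^2)(y-\tau))^2}{2\eta^2}\Big).$$

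This is exactly the law of $Z$ given $J=y-\tau$, which proves (9).

*Step 3: passing to the limit.* The function $e_d(y,\cdot)$ is nonincreasing, and $e_d(y,0)\le\mathbb E[\|Z\|^2\mid J=y]/d\to1$. By Helly's selection theorem, we may assume that $e_d(N,\cdot)$ converges pointwise for every integer $N$. By (9), there is then a profile $\ell$ with $e_d(y,\tau)\to\ell(y-\tau)$ for all $y$ and $\tau\ge0$. Fatou's lemma in (8) gives

$$\limsup\lambda_d(y)\le\Lambda_{\ell,\gamma}(y).$$

The law of $J$ converges in total variation to that of $G/\sqrt{1+\eta^2}$. Also $\mathbb E\lambda_d(J)\le1$, so $\sqrt{\lambda_d(J)}$ is uniformly integrable. Hence

$$\limsup\mathbb E\sqrt{\lambda_d(J)}\le\mathbb E\sqrt{\Lambda_{\ell,\gamma}\big(G/\sqrt{1+\eta^2}\big)}\le\rho\big(\gamma\sqrt{1+\eta^2}\big),$$

where the last step rescales the argument of $\ell$. Insert this in (7) and let $\eta\downarrow0$. □

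### 3.3. Lower bounds

#### 3.3.1. An optimization problem that divides noise proportionally

A *closure problem* consists of a finite directed graph with node set $\mathcal V$, a set $\mathcal E\subseteq\mathcal V$ of $n$ *inputs*, and constants $\beta_v$. A set $S$ is *closed* if no arc leaves it. Given input values $(w_e)$, define

$$F(S)=\sum_{e\in S\cap\mathcal E}w_e+\sum_{v\in S}\beta_v,\qquad\mu(S)=\frac{|S\cap\mathcal E|}{n},\qquad\xi=\frac1{\sqrt n}\sum_{e\in\mathcal E}w_e.$$

Let the inputs be independent standard normal variables. Sets with different input parts then almost surely have different weights.

For a fixed set containing half of the inputs, $F(S)/\sqrt n-\xi/2$ has variance $1/4$. The next result shows that optimizing over sets can remove almost all of this fluctuation.

**Proposition 5.** *Let $q\ge2$ be an integer, $\delta>0$, and $Q_1,\dots,Q_q\in\mathbb R$. There is a closure problem with a path of non-input nodes $u_q\to\dots\to u_1$, in which every nonempty closed set contains $u_1$, such that the following holds. Call the number of these nodes in a closed set its type, and let $S_j$ be a best closed set of type $j$. With probability at least $1-\delta$,*

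$$\Big|\mu(S_j)-\frac jq\Big|\le\delta,\qquad\Big|\frac{F(S_j)}{\sqrt n}-\Big(\frac jq\,\xi-Q_j\Big)\Big|\le\delta\qquad(j=1,\dots,q).\tag{10}$$

**Proof.** Take $a\ge2$ large and put $p=\Phi(a)$. Choose integers $0=s_q<\dots<s_1$ with $|p^{s_j}-j/q|\le1-p$.

Take a complete $b$-ary tree of height $s_1$, with arcs from children to parents. Its leaves have height zero and are the inputs. Its root is $u_1$. For $j\ge2$, add a node $u_j$ with arcs to $u_{j-1}$ and to all tree nodes of height $s_j$.

For a leaf, set $X_e=w_e$ and $N_e=1$. Let $\sigma_s^2$ be the variance of $X_v$ at height $s$. For a node $v$ of height $s+1$, set

$$X_v=\sum_{v'}\big[(X_{v'}+a\sigma_s)_+-\mathbb E(X_{v'}+a\sigma_s)_+\big],\qquad N_v=\sum_{v'}N_{v'}\mathbf 1\{X_{v'}+a\sigma_s>0\},$$

where the sums run over its children. Give each leaf the constant $a$, and give $v$ the constant $a\sigma_{s+1}-b\,\mathbb E(X_{v'}+a\sigma_s)_+$.

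By induction, within the subtree of a node $v$ of height $s$, the best closed set containing $v$ has weight $X_v+a\sigma_s$ and has $N_v$ inputs. A closed set of type $j$ must contain all tree nodes of height at least $s_j$, and is otherwise constrained only by the tree arcs. We can therefore choose $\beta_{u_1},\dots,\beta_{u_q}$, resetting the constant at the root, so that

$$F(S_j)=\sum_{v\text{ of height }s_j}X_v-\sqrt n\,Q_j,\qquad\mu(S_j)=\frac1n\sum_{v\text{ of height }s_j}N_v.$$

Now fix $a$ and let $b\to\infty$. Put $\nu=\operatorname{Var}((G+a)_+)$, with $G$ standard normal. At each height $s$,

$$X_v/\sigma_s\Rightarrow N(0,1),\qquad\sigma_s^2/b^s\to\nu^s,\qquad N_v/b^s\to p^s\ \text{ in }L^1.$$

These statements follow by induction. Weak convergence with unit second moments makes $(X_v/\sigma_s)^2$ uniformly integrable. This gives the variance recursion and the Lindeberg condition at the next height. The third statement is the law of large numbers for bounded variables.

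The partial derivatives of $X_v$ with respect to the inputs sum to $N_v$ almost everywhere. Gaussian integration by parts thus gives $\operatorname{Cov}(X_v,\sum_ew_e)=\mathbb EN_v$. Consequently

$$\mathbb E\Big(\frac1{\sqrt n}\sum_{v\text{ of height }s}X_v-p^s\xi\Big)^2\to\nu^s-p^{2s}.$$

It remains to bound this limit uniformly in $s$. Since $(G+a)_+=G+a+(-G-a)_+$ and $\mathbb P(G>a+x)\le(1-p)e^{-ax}$ for $x\geq0$,

$$0\le\nu-p^2\le\mathbb E(G-a)_+^2\le\frac{2(1-p)}{a^2}.$$

In particular $\nu\le p$. Using $sp^{s-1}\le1/(1-p)$, we obtain

$$\nu^s-p^{2s}\le sp^{s-1}(\nu-p^2)\le\frac2{a^2}.$$

Choose first $a$ and then $b$ sufficiently large. Markov's inequality and a union bound give (10). □

#### 3.3.2. Encoding a closure problem in a prior

Give each $v\in\mathcal V$ an independent index $I_v$, uniform on $M_v$ values. A *factor* $f$ consists of a nonempty scope $\mathcal V_f\subseteq\mathcal V$, a codeword distribution, and a channel density $\kappa_f(o\mid c)$.

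For each possible value of $I_{\mathcal V_f}$, draw an independent codeword. The codeword belonging to the true value is sent through the channel and produces an output $O_f$. Different factors use independent randomness.

Write $c_f(i)$ for the codeword belonging to an index vector $i$, and $\bar\kappa_f$ for the output density of a random codeword. Put

$$\imath_f=\log\frac{\kappa_f(O_f\mid c_f(I))}{\bar\kappa_f(O_f)},\qquad\Psi(S)=\sum_{v\in S}\log M_v-\sum_{f:\,\mathcal V_f\cap S\ne\emptyset}\imath_f,\qquad\Psi^*=\max_S\Psi(S).$$

Let $\Pi$ be the posterior of $I$ given all codebooks and outputs. Let $D(i)=\{v:i_v\ne I_v\}$ be the set on which $i$ is wrong.

**Proposition 6.** *With probability at least $1-2^{|\mathcal V|+1}/d$, all $S\subseteq\mathcal V$ satisfy*

$$\Pi(D=S)\le d^2e^{\Psi(S)-\Psi^*},\qquad\Pi(D\subseteq S)\ge2^{-|\mathcal V|}d^{-2}e^{\Psi(S)-\Psi^*}.$$

**Proof.** The posterior is proportional to

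$$L(i)=\prod_f\frac{\kappa_f(O_f\mid c_f(i))}{\kappa_f(O_f\mid c_f(I))}.$$

Condition on $I$, the true codewords, and the outputs. If $D(i)=S$, then every factor meeting $S$ uses an independent codeword. Thus $\sum_{D(i)=S}L(i)$ has conditional mean at most $e^{\Psi(S)}$. It exceeds $de^{\Psi(S)}$ with probability at most $1/d$.

Next consider the outputs of the factors meeting $S$. The quantity $e^{-\Psi(S)}\sum_{D(i)\subseteq S}L(i)$ is their joint density given the codebooks and $I_{\mathcal V\setminus S}$, divided by the density $\prod\bar\kappa_f$. Under the law in the numerator, such a ratio is below $1/d$ with probability at most $1/d$.

Outside these exceptional events, $e^{\Psi^*}/d\le\sum_iL(i)\le2^{|\mathcal V|}de^{\Psi^*}$. Both inequalities follow. □

Fix a closure problem from Proposition 5. Choose $\Gamma>\max|\beta_v|$ so large that, with probability at least $1-\delta$, every $S\subseteq\mathcal V$ has $F(S)\le\Gamma-1$. Let $\mathcal G$ be the event that this and (10) hold. The graph now stays fixed while $d\to\infty$.

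Put $m=\lfloor d/n\rfloor$ and use the following factors.

- Each input $e$ has a factor with scope $\{e\}$, codewords uniform on $[-m^2,m^2]^m$, and standard Gaussian noise. Its true codeword is the block $\theta_e$ of $\theta$, and its output is $Y_e=\theta_e+Z_e$. The remaining $d-nm$ coordinates of $\theta$ are zero.
- Each arc $u\to v$ has a noiseless factor with scope $\{u,v\}$, and each node $v$ has one with scope $\{v\}$. Their codewords are uniform on $\lceil e^{\Gamma\sqrt{m/2}}\rceil$ symbols.

With $C_m=m\log(2m^2/\sqrt{2\pi e})$, choose $M_v$ such that

$$\log M_v=C_m\mathbf 1\{v\in\mathcal E\}+\sqrt{m/2}\,\big(\beta_v+\Gamma+\Gamma\operatorname{indeg}(v)\big)+O(1).$$

The codebooks and the noiseless outputs are side information. Let $\hat\theta$ be the mean of $\theta$ under $\Pi$.

Set $w_e=(\|Z_e\|^2-m)/\sqrt{2m}$. These values converge in total variation to independent standard normal variables. Thus $\mathbb P(\mathcal G)\ge1-2\delta-o(1)$.

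**Proposition 7.** *For every $S\subseteq\mathcal V$ and every input $e$,*

$$\frac{\Psi(S)}{\sqrt{m/2}}=F(S)-\Gamma\cdot\#\{\text{arcs leaving }S\}+o_P(1),\tag{11}$$

$$\langle\hat\theta_e-\theta_e,Z_e\rangle=m\,\Pi(e\in D)+o_P(m).\tag{12}$$

*Equation (12) remains true after adding a fixed number of factors with $\imath_f=O_P(\sqrt d)$.*

**Proof.** With probability tending to one, every coordinate of $Y_e$ lies at least $\sqrt m$ inside $[-m^2,m^2]$. Then $\bar\kappa_e(Y_e)=(2m^2)^{-m}(1-o(1))$, and

$$\imath_e=C_m-\sqrt{m/2}\,w_e+o(1).$$

An arc $u\to v$ contributes $\Gamma\mathbf 1\{v\in S\}-\Gamma\mathbf 1\{u\in S\text{ or }v\in S\}$ to $\Psi(S)/\sqrt{m/2}$, up to $o(1)$. This is $-\Gamma$ if the arc leaves $S$ and zero otherwise, which proves (11).

For (12), put $\chi(i)=\langle Y_e-c_e(i),Z_e\rangle$. The left side of (12) is $\|Z_e\|^2-\sum_i\Pi(i)\chi(i)$. If $e\notin D(i)$, then $\chi(i)=\|Z_e\|^2=m+o_P(m)$.

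For $S\ni e$, the first-moment calculation in Proposition 6 bounds the conditional mean of

$$\sum_{D(i)=S}L(i)\,|\chi(i)|\,\mathbf 1\{|\chi(i)|>m^{0.9}\}$$

by $(1+o_P(1))e^{\Psi(S)}\mathbb E[|X|;|X|>m^{0.9}\mid Z_e]$, where $X\sim N(0,\|Z_e\|^2)$. With probability tending to one, the last expectation is at most $e^{-m^{0.8}/8}$. Since $\Psi(S)=O_P(\sqrt m)$, the sum is $o_P(1)$.

Finally, $\Pi(i)\le L(i)$ because $L(I)=1$. Indices with $e\in D(i)$ therefore contribute $o_P(m)$ to $\sum_i\Pi(i)\chi(i)$. □

On $\mathcal G$, a set that is not closed has penalized weight at most $-1$ in (11), so it is worse than the empty set. With probability tending to one, sets with different input parts have $\Psi$-values at least $d^{1/4}$ apart. By Proposition 6, the posterior thus concentrates on indices that are wrong on exactly the inputs of the best closed set.

For a nonempty set $C$ of these inputs, let $Z_C$ be $Z$ with all other coordinates set to zero. Then (12) gives

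$$\big\langle\theta-\hat\theta,\,-Z_C/\|Z_C\|\big\rangle=\sqrt{d|C|/n}+o_P(\sqrt d).\tag{13}$$

#### 3.3.3. Many models

**Proposition 8.** *If $\sqrt{2/d}\log K_d\to\gamma\in(0,\infty)$, then $\liminf R(d,K_d)/\sqrt d\ge\rho(\gamma)$.*

**Proof.** Replacing a profile by zero below $-T$ and by one above $T$ does not decrease $\Lambda_{\ell,\gamma}$ on $(-T,T)$. It therefore suffices to consider distribution functions $\ell$ of compactly supported laws.

Let $Q(p)=\int_0^p\ell^{-1}(s)\,ds$, where $\ell^{-1}$ is the quantile function. At a continuity point $z$ of $\ell$, the function $p\mapsto pz-Q(p)$ on $[0,1]$ has the unique maximizer $\ell(z)$. Its value at $\ell(z)-\lambda$ is below the maximum by

$$\int_{\ell(z)-\lambda}^{\ell(z)}(z-\ell^{-1}(p))\,dp=\int_0^\infty(\ell(z-\tau)-\ell(z)+\lambda)_+d\tau.\tag{14}$$

Apply Proposition 5 with $Q_j=Q(j/q)$, and encode the resulting problem. Fix $0<\gamma''<\gamma'<\gamma$. Let $S$ be a best closed set. Let $S'$ minimize $\mu(S')$ among closed sets with $F(S')\ge F(S)-\gamma'\sqrt n$, and put $C=(S\setminus S')\cap\mathcal E$.

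On $\mathcal G$, outside an event of vanishing probability, Propositions 6 and 7 give

$$\Pi(i_C=I_C)\ge\Pi(D\subseteq S')\ge\exp\big(-\gamma'\sqrt{d/2}-o(\sqrt d)\big)\ge2^n/K_d.$$

List all pairs $(C',i_{C'})$ for which $C'$ is a nonempty set of inputs and $i_{C'}$ has posterior probability at least $2^n/K_d$. This list depends only on $Y$ and the side information, and it has fewer than $K_d$ entries. Let $H$ be the position of $(C,I_C)$ if that pair is listed and $\mathcal G$ holds. Otherwise let $H=0$.

When $H\ne0$, the hint determines $Z_C$. Propositions 2 and 7 and Eq. (13) therefore give

$$\liminf\frac{R(d,K_d)}{\sqrt d}\ge\mathbb E\big[\mathbf 1_{\mathcal G}\sqrt{\mu(S)-\mu(S')}\big],$$

with standard normal inputs on the right. Here $\mathbb E\|\theta-\hat\theta\|^2\le d$ supplies uniform integrability.

Now let $q\to\infty$ and $\delta\to0$. For a continuity point $z$, Eq. (10) shows that $\mu(S)\to\ell(z)$ uniformly on $\mathcal G\cap\{\xi=z\}$. By (14), the set $S_j$ with $j/q$ nearest to $\ell(z)-\Lambda_{\ell,\gamma''}(z)$ eventually satisfies the constraint defining $S'$. Here $S_0=\emptyset$.

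By Fatou's lemma, the limit inferior of the lower bound is at least $\int\sqrt{\Lambda_{\ell,\gamma''}}\,\varphi$. Let $\gamma''\uparrow\gamma$, use (2), and take the supremum over $\ell$. □

**Proof of Theorem 1.** It suffices to consider sequences along which $\sqrt{2/d}\log K_d$ converges in $[0,\infty]$. For a finite positive limit, use Propositions 1, 4, and 8. For the limit zero, use (5). For the limit infinity, use $R\le\sqrt d$, monotonicity in $K$, Proposition 8, and $\rho(\gamma)\to1$. □

#### 3.3.4. Two models

With two models we cannot supply a long hint. Instead we add side information of random, unknown quality. Occasionally it brings the truth to the top of the posterior without making it certain.

**Proof of the lower bound in Theorem 2.** Put

$$q=\lfloor(10\varepsilon)^{-2}\rfloor\ge2,\qquad Q_j=\frac{j^2}{2q^2},\qquad\delta=\frac{10^{-3}}{q^2}.$$

Encode the problem given by Proposition 5. Write $V_j=I_{u_j}$, $\Xi=q^{-2}\sqrt{nm/2}$, and $N=\lfloor\Xi/(2\log2)\rfloor$.

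For each $j$, add a *string factor* with scope $\{u_j\}$ and codewords uniform on $\{0,1\}^N$. Its channel keeps the first $L_j$ bits and replaces the others by fair bits, where $L_j$ is unobserved and uniform on $\{1,\dots,N\}$.

If the codeword of a value $v$ shares a prefix of length exactly $l(v)$ with the output, its likelihood ratio $\kappa_f/\bar\kappa_f$ is

$$\omega(v)=\frac1N\sum_{l=1}^{l(v)}2^l.\tag{15}$$

These factors are side information, and they satisfy $-\log N\le\imath_f\le\Xi/2+1$.

Let $\mathcal F_0$ contain all information except the string factors. Let $\mathcal F_j$ contain everything except the $j$th string factor, and let $\mathcal F$ contain everything. Write $\Pi_j$ for the posterior given $\mathcal F_j$, and $\pi_j$ for its marginal for $V_j$.

*Step 1: identifying a nearly recoverable part.* Define

$$E_j=\mathcal G\cap\{0.2\le q\xi-j+1/2\le0.3\}.$$

These events are disjoint, and $\sum_j\mathbb P(E_j)\ge0.1\varphi(1)-2\delta-o(1)\ge0.02$. Statements on $E_j$ in Steps 1 and 2 hold outside events of vanishing probability.

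Without the strings, (10) and (11) give

$$\big|\Psi(S_{j'})-\Psi(S_{j'-1})-\Xi(q\xi-j'+1/2)\big|\le0.003\,\Xi.$$

On $E_j$, under either $\mathcal F_0$ or $\mathcal F_j$, these increments exceed $0.6\Xi$ for $j'<j$. They lie in $[0.19\Xi,0.31\Xi]$ for $j'=j$, and are below $-0.6\Xi$ for $j'>j$. Thus the best set has type $j$, and the best set omitting $u_j$ has type $j-1$. Proposition 6 yields

$$2^{-2N/3}\le\pi_j(V_j)\le2^{-N/3}.\tag{16}$$

Let $\hat\jmath$ be the largest $j'$ for which no value of $V_{j'}$ has probability at least $1-1/d$ given $\mathcal F_0$. Set $\hat\jmath=1$ if there is none. A wrong value has such a large posterior probability with probability at most $1/d$. Hence $\hat\jmath=j$ on $E_j$.

*Step 2: finding a separating direction.* Let $h_j(v)$ be a unit vector along

$$\mathbb E[\theta\mid\mathcal F_j,V_j=v]-\mathbb E[\theta\mid\mathcal F_j].$$

On $E_j$, the set $C=(S_j\setminus S_{j-1})\cap\mathcal E$ has size at least $(1/q-2\delta)n$. Given $\mathcal F_j$ and $V_j$, Proposition 6 assigns probability $1-e^{-\Omega(d^{1/4})}$ to the true $I_C$. Codewords have norm at most $m^{5/2}$, so the corresponding mean of $\theta_C$ is within $o(1)$ of the truth. By (13), the displayed difference at $v=V_j$ has norm at least $0.9\sqrt{d/q}$.

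Let $\theta'$ be an independent draw from $\Pi_j$. Apply (6) to $\theta$ given $(\mathcal F_j,V_j)$, and to $\theta'$ given $\mathcal F_j$. This shows that, on $E_j$,

$$\langle\theta-\theta',h_j(V_j)\rangle\ge0.9\sqrt{d/q}-o_P(\sqrt d).$$

Call $v$ *light* if $\pi_j(v)\le2^{-N/3}$. By conditioning on $\mathcal F_j$,

$$\sum_j\mathbb P\big(\hat\jmath=j,\ V_j\text{ is light},\ \pi_j(\text{light values})\le0.005\big)\le0.005.$$

Write $\theta(i)$ for the parameter belonging to $i$. Let $T_j$ be the set of $i$ for which $i_{u_j}$ is light and different from $V_j$, and

$$\langle\theta-\theta(i),h_j(V_j)\rangle>\tfrac12\sqrt{d/q}.$$

Let $E_j'$ be the event that $\hat\jmath=j$, that (16) holds, and that $\Pi_j(T_j)\ge0.003$. The events $E_j'$ are disjoint, and $E_j'$ is determined by $(\mathcal F_j,I)$. The preceding estimates give $\sum_j\mathbb P(E_j')\ge0.01$ for large $d$.

*Step 3: revealing the last string.* Condition on $(\mathcal F_j,I)$ in $E_j'$. The variables $\omega(v)$ in (15) are independent. For $v\ne V_j$, they have mean one and $\mathbb P(l(v)\ge l)=2^{-l}$ for $l\le N$. We use four facts.

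1. By Markov's inequality, $\sum_{v\ne V_j}\pi_j(v)\omega(v)\le4$ with probability at least $3/4$.
2. Each $v\ne V_j$ satisfies $\mathbb P(\pi_j(v)\omega(v)\ge8/N)\le\pi_j(v)/4$. Thus all these weights are below $8/N$ with probability at least $3/4$.
3. Truncate the sum in (15) at $\lfloor N/4\rfloor$. The truncated version of $\sum_{i\in T_j}\Pi_j(i)\omega(i_{u_j})$ has mean at least $0.003\lfloor N/4\rfloor/N$ and variance at most $2^{-N/3}2^{N/4}$. The sum therefore exceeds $0.0005$ with probability $1-o(1)$.
4. We have $8/N\le\pi_j(V_j)\omega(V_j)\le1$ whenever $8\le2^{l(V_j)}\pi_j(V_j)\le N/2$. By (16), at least $\log_2N-5$ values in $\{1,\dots,N\}$ satisfy this condition. Each has probability at least $1/(2N)$.

The fourth event is independent of the first three. When all four occur, $V_j$ is the unique posterior mode given $\mathcal F$, and $T_j$ has posterior probability at least $10^{-4}$.

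Let $u$ be $h_{\hat\jmath}$ evaluated at a posterior mode of $V_{\hat\jmath}$. This unit vector is $\mathcal F$-measurable. If $\theta'$ is now an independent posterior draw given $\mathcal F$, we have shown that

$$\mathbb P\Big(\langle\theta-\theta',u\rangle>\tfrac12\sqrt{d/q}\Big)\ge c_1q^2\frac{\log d}{\sqrt d}\tag{17}$$

for large $d$, with an absolute constant $c_1>0$.

*Step 4: defining the models.* Let $\bar m$ be a posterior median of $\langle\theta,u\rangle$, and put $s=\frac18\sqrt{d/q}>\varepsilon\sqrt d$. After possibly changing the signs of $u$ and $\bar m$, the probability that $\langle\theta,u\rangle>\bar m+2s$ is at least half the bound in (17).

Let the first model recommend a decision with reward zero. Let the second recommend one with reward $\langle\theta,u\rangle-\bar m-s$.

Given $\mathcal F$, choosing the second loses at least $s$ with probability at least $1/2$. Choosing the first loses more than $s$ with probability $\mathbb P(\langle\theta,u\rangle>\bar m+2s\mid\mathcal F)\le1/2$. Every method therefore loses at least $s$ with probability at least half the bound in (17).

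Some value of the side information has a Bayes error at least this large. Fixing that value gives a prior and two models that depend only on $Y$. Since $q\ge1/(200\varepsilon^2)$, the theorem follows. □

### 3.4. Further remarks

Theorem 1 determines the expected regret up to $o(\sqrt d)$. For fixed $K$, Theorem 2 determines the order of the probability of a loss proportional to $\sqrt d$. We have not determined the power of $d$ in the expected regret for fixed $K$. In particular, we do not claim that the exponent $3/8$ in (5) is attained there.

The upper bounds use the minimax theorem. The resulting method may need each model's behavior on every possible data set, and we know no efficient way to compute it.

The lower bounds use artificial models and very large dimensions. They limit guarantees that hold for all models. Structured models can be much easier to compare, as the work cited in Section 1.2 shows.

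## 4. Concluding remarks

With Gaussian data and rewards that are linear in the parameter, the best of several data-driven decisions can be approximately identified even when the true model cannot be estimated accurately. This requires neither validation data nor stability of the models. Its limiting worst-case cost is given exactly by $\rho$.

The cost decreases slowly. For small $\gamma$, halving the limiting regret requires dividing $\log K$ by sixteen. With two models, the worst-case probability of a material mistake decreases only polynomially in $d$. Stronger guarantees must therefore restrict the models or weaken the benchmark. Finding broad classes of models that allow both stronger guarantees and efficient selection is a natural next step.

## Appendix A. Regret of DBMS in high dimension

Let $\mathcal X$ be the unit ball and $r(x,\theta)=\langle\theta,x\rangle$. The true model recommends $Y/\|Y\|$. A simple model recommends the first coordinate vector $e_1$. Suppose that $\theta=\sqrt d\,e_1$.

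After division by $\sqrt d$, the true rewards of the two decisions converge in probability to $1/\sqrt2$ and $1$. DBMS evaluates them at $Y+Z'$, where $Z'$ is an independent copy of $Z$. The normalized evaluations converge to $\sqrt2$ and $1$.

DBMS thus selects the worse decision with probability tending to one. Its expected regret is $(1-1/\sqrt2+o(1))\sqrt d$, whereas the minimax regret for two models is $o(\sqrt d)$.
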